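# Generalized Mixability and Constant Regret Against Infinitely Many Randomized Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized mixability lets any entropy replace Shannon's in the aggregating algorithm. For finitely many unrestricted experts, this freedom is known to gain nothing. We show that it is exactly what is needed when the experts are randomized and possibly infinite in number. To every such family we attach a canonical entropy and a capacity $C$, and we prove that the minimax regret over an unbounded horizon is $C/\eta$ for every loss with mixability constant $\eta$.

Every $d$-dimensional family has $C\le 4d\log 2$, by an explicit transformation of self-concordant barriers into entropies. For binary advice we prove $C\le 0.694\,d$, while $d\log 2=0.693\ldots d$ is attained. A ball of $\beta$-Hölder experts on $[0,1]^m$ admits constant regret if and only if $\beta>m$. Finally, we exhibit a family of finite capacity on which every Bayesian mixture of memoryless forecasters has unbounded regret.

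## 1 Introduction

For an $\eta$-mixable loss, Vovk's aggregating algorithm stays within $\eta^{-1}\log K$ of the best of $K$ experts forever [1]. Reid, Frongillo, Williamson and Mehta [2] traced this guarantee to the translation invariance of the dual of an entropy. They asked whether other entropies give constant regret more often, and whether some entropy is best. Mhammedi and Williamson [3] showed, under smoothness assumptions, that Shannon entropy cannot be improved on.

That conclusion concerns finitely many experts whose advice is unrelated. We study families of experts, such as stochastic policies, that choose at random among the actions on offer. Such families are typically infinite, and discretizing them gives bounds that grow with the horizon. We show that constant regret is nevertheless possible for every finite-dimensional family and for some nonparametric ones. Each family with constant regret has its own optimal entropy, and generalized mixability gives the exact value of the game.

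### 1.1 Mixability in Games With Randomized Experts

Let $X$ be a finite set of outcomes, $\mathcal A$ a set of actions, and $\ell:\mathcal A\to[0,\infty)^X$ a loss. We assume that the superprediction set $\mathcal S=\{s\in\mathbb R^X: s\ge\ell(a)\text{ for some }a\}$ is closed. The loss is *$\eta$-mixable* if, for all $n$, $q\in\Delta_n$ and $A\in\mathcal A^n$, some action $\hat a$ satisfies
$$\ell_x(\hat a)\le-\eta^{-1}\log\sum_i q_i e^{-\eta\ell_x(A_i)}\qquad\text{for all }x\in X. \tag{1}$$
Let $\eta_\ell$ be the supremum of such $\eta$. We assume $0<\eta_\ell<\infty$. The supremum is then attained, since $\mathcal S$ is closed. Log loss on the open simplex and the Brier loss are examples.

Let $\Theta$ be any nonempty set of experts. A *query* is a map $E:\Theta\to\Delta_n$, where the number $n$ of *labels* may depend on $E$. A *family* is a nonempty set $\mathcal Q$ of queries, known to the player. Each round proceeds as follows.

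1. Nature announces a query $E\in\mathcal Q$ and actions $A\in\mathcal A^n$. Expert $\theta$ plays $A_i$ with probability $E_i(\theta)$.
2. The player chooses $\hat a\in\mathcal A$.
3. Nature reveals $x\in X$. The player loses $\ell_x(\hat a)$, and expert $\theta$ is charged its expected loss $\langle E(\theta),\ell_x(A)\rangle$.

A bounded function $r:\Theta\to\mathbb R$ is *achievable* if some strategy keeps the player's cumulative loss minus that of $\theta$ at most $r(\theta)$, for every $\theta$, every horizon $T\ge0$ and every play of Nature. The *minimax regret* $R(\ell,\mathcal Q)\in[0,\infty]$ is the infimum of the achievable constants.

**Example 1 (Families).**

- The classical game has $\Theta=\{1,\dots,K\}$ and the single query $E(\theta)=\delta_\theta$.
- A class $\Theta$ of policies $f:Z\to\Delta_n$ has one query $f\mapsto f(z)$ for each context $z\in Z$.
- For a convex body $\Theta$, one may allow all affine maps into simplices. When $\Theta$ is the set of density matrices, these are the quantum measurements.

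An expert pays for its own randomization. This distinguishes the game from competition with the experts' mean predictions, where smooth $d$-parameter models cost about $\frac d2\log T$ under log loss [4, Chapter 9].

### 1.2 Contributions

We define the capacity $C(\mathcal Q)$ and prove that $R(\ell,\mathcal Q)=C(\mathcal Q)/\eta_\ell$, with no smoothness assumption (Theorem 1). The loss and the experts therefore enter through one number each.

Our main results bound the capacity.

- A $\vartheta$-self-concordant barrier gives $C\le4\vartheta\log2$. Hence $C\le4d\log2$ in dimension $d$ (Theorem 2).
- For binary queries, and for centrally symmetric bodies, we determine the largest capacity in dimension $d$ to within $0.13\%$ (Theorem 3).
- The capacity is at most $4\int_0^1\log N(\varepsilon)\,d\varepsilon$ for a covering number $N$. For Hölder classes we find the exact threshold for constant regret (Theorem 4).

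Theorem 5 shows that the conclusion of Theorem 1 cannot be recovered by Bayesian aggregation, whatever prior and memoryless auxiliary experts are used.

### 1.3 Related Work

The closest work is [2, 3]. Our algorithm is that of [2], written in dual variables. For the classical game and twice differentiable data, [3] characterizes $\Phi$-mixability by convexity of $\eta_\ell\Phi-H$, where $H$ is negative Shannon entropy. Definition 1 imposes a condition of this kind for each query. The link between mixability and curvature of the Bayes risk comes from [5, 6]. Extracting a regularizer from the value of a game is an idea of [7, 8, 9].

For density matrices our condition is Holevo's bound [10], and the algorithm becomes matrix exponential weights [11]. Kimura, Ishiguro and Fukui [12] study Holevo-type bounds on general convex state spaces, building new entropies from old ones by adding accessible information.

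Barriers were brought into online learning in [13], and their use as regularizers leads to a term $\vartheta\log T$ [13, 14]. Low-rank experts with linear losses are studied in [15]. The determinant potentials behind Theorem 3 are modelled on the Lee–Sidford barrier [16] and use the Kiefer–Wolfowitz optimality condition [17].

Derandomizing a prediction strategy goes back to Vovk [18]. The successive approximation in Theorem 4 resembles the simulation of measurements in [19], and weighted sums of entropies over nested partitions appear in [20]. Theorem 5 rests on a communication lower bound from [21].

## 2 Admissible Entropies and Aggregation via Convex Duality

We first isolate the property of an entropy that makes it usable with every mixable loss.

### 2.1 Definitions and Notation

Let $\Delta_\Theta$ be the set of finitely supported distributions on $\Theta$. Queries extend to it by $E(\mu)=\sum_\theta\mu_\theta E(\theta)$. We write $H(p)=\sum_i p_i\log p_i$, with natural logarithms, and $\operatorname{osc}\Phi=\sup\Phi-\inf\Phi$.

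An *entropy* is a bounded convex function $\Phi$ on $\Delta_\Theta$. Its entropic dual, defined on bounded $v:\Theta\to\mathbb R$, is
$$\Phi^*(v)=\sup_{\mu\in\Delta_\Theta}\ \langle\mu,v\rangle-\Phi(\mu).$$
It satisfies $\Phi^*(v+c)=\Phi^*(v)+c$ for constants $c$.

**Definition 1 (Admissibility and capacity).** An entropy $\Phi$ is *admissible* for $\mathcal Q$ if $\Phi-H\circ E$ is convex for every $E\in\mathcal Q$. The *capacity* $C(\mathcal Q)$ is the infimum of $\operatorname{osc}\Phi$ over admissible entropies, and is $\infty$ if there are none.

Admissibility can be restated in terms of mutual information. Draw an index $J$ with probabilities $w_j$, then an expert $\theta\sim\mu_J$, then a label $i\sim E(\theta)$. The condition says that, for all such finite mixtures,
$$\sum_j w_j\Phi(\mu_j)-\Phi\Big(\sum_j w_j\mu_j\Big)\ \ge\ I(J;i). \tag{2}$$

If $C(\mathcal Q)<\infty$, the *canonical entropy* $\Phi_{\mathcal Q}$ is the pointwise supremum of all admissible $\Phi\le0$. It is admissible because suprema preserve convexity. Every admissible $\Phi$ satisfies $\Phi-\sup\Phi\le\Phi_{\mathcal Q}\le0$, so
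$$C(\mathcal Q)=-\inf\Phi_{\mathcal Q}.$$

### 2.2 Admissibility and the Generalized Aggregating Algorithm

The next lemma says that, as far as one query can tell, an admissible entropy behaves at least as well as exponential weights on the labels. Proofs of the lemmas are in Appendix A.1.

**Lemma 1.** Let $\Phi$ be admissible, $v$ bounded and $E\in\mathcal Q$. Let $q$ be a limit point of $E(\mu_k)$, where $(\mu_k)$ is a maximizing sequence for $\Phi^*(v)$. Then
$$\Phi^*\big(v+\langle E(\cdot),z\rangle\big)\le\Phi^*(v)+\log\sum_i q_ie^{z_i}\qquad\text{for all }z\in\mathbb R^n. \tag{3}$$
In particular, if $\mu$ attains the supremum then $q=E(\mu)$ will do.

Combining (1) with (3) for $z=-\eta\ell_x(A)$ gives
$$\eta\,\ell_x(\hat a)\le\Phi^*(v)-\Phi^*\big(v-\eta\langle E(\cdot),\ell_x(A)\rangle\big). \tag{4}$$
This is the dual form of $\eta^{-1}\Phi$-mixability in [2], for advice drawn from $\mathcal Q$.

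**Definition 2 (Generalized aggregating algorithm).** Start from a bounded function $v^0$. Given $(E,A)$ in round $t$, take $q$ from Lemma 1 with $v=v^{t-1}$, and play an action $\hat a$ satisfying (1). After outcome $x$, set
$$v^t(\theta)=v^{t-1}(\theta)+\eta\big(\ell_x(\hat a)-\langle E(\theta),\ell_x(A)\rangle\big).$$

By (4) and translation invariance, $\Phi^*(v^t)$ never increases.

Lower bounds on the capacity come from disclosing a random expert in stages.

**Lemma 2.** Let $\theta,Y_1,\dots,Y_T$ be jointly distributed random variables with finitely many values, where $\theta\in\Theta$. Let $E^t\in\mathcal Q$ be determined by $Y_{<t}$, and draw $i_t\sim E^t(\theta)$ with fresh randomness. Then
$$C(\mathcal Q)\ge\sum_{t=1}^T I(Y_t;i_t\mid Y_{<t}).$$

**Example 2 (Capacities).**

(a) In the classical game $\Phi_{\mathcal Q}=H$ and $C=\log K$. Indeed, for admissible $\Phi\le0$ the convex function $\Phi-H$ is nonpositive at the vertices.

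(b) For $n\times n$ density matrices, Holevo's bound [10] is precisely (2) for $\Phi(\mu)=\operatorname{tr}\rho\log\rho$, where $\rho$ is the mean of $\mu$. Thus $C\le\log n$, and measuring in an orthonormal basis gives equality.

(c) Let $\Theta=\{0,1\}^d$. Query $j$ reports $\theta_j$ with probability $\varepsilon_j$ and a blank otherwise. The entropy $\sum_j\varepsilon_jH(\text{law of }\theta_j)$ satisfies (2). Disclosing uniform bits one at a time then shows that $C=\log2\cdot\sum_j\varepsilon_j$.

## 3 Properties of the Capacity

We show that the capacity is the value of the game, bound it in finite and infinite dimensions, and compare the result with Bayesian aggregation.

### 3.1 The Capacity Determines the Minimax Regret

**Theorem 1.** For every family and every loss as in §1.1,
$$R(\ell,\mathcal Q)=C(\mathcal Q)/\eta_\ell .$$
If the capacity is finite, a bounded function $r$ is achievable if and only if $\Phi_{\mathcal Q}^*(-\eta_\ell r)\le0$. It is then achieved by the generalized aggregating algorithm with $\Phi=\Phi_{\mathcal Q}$, $\eta=\eta_\ell$ and $v^0=-\eta_\ell r$.

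The proof is in Appendix A.2. The theorem answers the question in [2] about an optimal entropy for each family. The canonical entropy is optimal among all strategies and for all mixable losses simultaneously. It also attains every feasible trade-off between the experts.

### 3.2 Every Barrier Yields an Entropy

A family is *represented on* a convex body $B\subset\mathbb R^d$ if there is a map $\varphi:\Theta\to B$ such that each query is the composition of $\varphi$ with an affine map $B\to\Delta_n$. We denote this affine map by $E$ too. A function on $B$ is regarded as a function on $\Delta_\Theta$ through $\mu\mapsto\sum_\theta\mu_\theta\varphi(\theta)$.

A family has *dimension* $d\ge1$ if the functions $E_i$, over all queries and labels, span a space of dimension $d+1$. This space contains the constants. Choosing a basis $1,\varphi_1,\dots,\varphi_d$ represents the family on the closed convex hull of $\varphi(\Theta)$, which is compact and has nonempty interior.

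**Theorem 2.** Suppose $\mathcal Q$ is represented on $B$, and $b$ is a $\vartheta$-self-concordant barrier for $B$ with minimizer $e$. For $t>0$ put
$$b_t(u)=b\Big(\frac{u+te}{1+t}\Big)-b(e).$$
Then
$$\Phi=\int_0^1 b_t\,dt+2b_1$$
is admissible and satisfies $0\le\Phi\le4\vartheta\log2$. Consequently every $d$-dimensional family has
$$R(\ell,\mathcal Q)\le\frac{4d\log2}{\eta_\ell}.$$

The proof is in Appendix A.3. The bound does not depend on the number of experts, queries or labels, nor on the range of the loss. Example 2(c) with all $\varepsilon_j=1$ shows that it is tight up to the factor $4$.

The barrier parameter can be far below the dimension. A body defined by an $n\times n$ linear matrix inequality has a barrier with $\vartheta=n$. An intersection of $k$ ellipsoids has one with $\vartheta=k$ in any dimension. Each update of the algorithm is a convex minimization over $B$.

### 3.3 Binary Queries Cost About One Bit per Dimension

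A different construction almost closes the factor $4$ in two cases.

**Theorem 3.** Suppose $\mathcal Q$ is represented on $B\subset\mathbb R^d$, and either every query has two labels or $B$ is centrally symmetric. Then
$$C(\mathcal Q)\le0.694\,d .$$
The cube with its coordinate queries satisfies both hypotheses and has capacity $d\log2>0.693\,d$.

The proof is in Appendix A.4. It rests on a lifting principle. If $\psi$ is a function on an interval and $\psi''$ is a positive multiple of $e^\psi$, then one function on $B$ has at least the curvature of $\psi$ along every binary query, and at most $d$ times its oscillation. Binary entropy is very nearly a positive mixture of such functions.

These entropies also apply to online linear optimization. Suppose the player chooses $u_t\in B$ before seeing an affine loss $f_t:B\to[0,1]$. Let $\Phi$ be the entropy from Theorem 2 or 3, both of which are continuous on $B$. Let $u_t$ minimize $\Phi+\eta\sum_{s<t}f_s$.

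Apply Lemma 1 to the query $(f_t,1-f_t)$ with $z=(-\eta,0)$. It shows that $\Phi^*(-\eta\sum_{s\le t}f_s)$ falls by at least $(1-e^{-\eta})f_t(u_t)$ in round $t$. Summing gives
$$\sum_t f_t(u_t)\le\frac{\eta\min_{u\in B}\sum_tf_t(u)+\operatorname{osc}\Phi}{1-e^{-\eta}} .$$
This is the classical small-loss inequality [4, §2.4] with $\log K$ replaced by $0.694\,d$ or $4\vartheta\log 2$. Small-loss rates for convex sets are studied in [22, 23], and we make no priority claim for the resulting order of regret.

### 3.4 Constant Regret in Infinite Dimensions

Let $N(\varepsilon)$ be the least size of a partition of $\Theta$ whose cells $D$ satisfy
$$\sum_i\inf_{\theta\in D}E_i(\theta)\ge1-\varepsilon\qquad\text{for all }E\in\mathcal Q .$$
For binary queries this says that each cell has diameter at most $\varepsilon$ in the supremum norm.

The *$\beta$-Hölder family* on $[0,1]^m$ has queries $f\mapsto(f(z),1-f(z))$ for $z\in[0,1]^m$. Its experts are the functions $f:[0,1]^m\to[0,1]$ whose derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $1$, and whose $k$th derivatives are $(\beta-k)$-Hölder with constant $1$.

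**Theorem 4.** Every family satisfies
$$C(\mathcal Q)\le4\int_0^1\log N(\varepsilon)\,d\varepsilon .$$
The $\beta$-Hölder family on $[0,1]^m$ admits constant regret if and only if $\beta>m$.

The proof is in Appendix A.5. In Example 2(c) we have $N(\varepsilon)=2^{\#\{j:\varepsilon_j>\varepsilon\}}$, so the integral equals the capacity for every choice of the $\varepsilon_j$. The integrand therefore cannot be improved in general.

### 3.5 Bayesian Aggregation Does Not Suffice

One might hope to recover Theorem 1 by running the classical algorithm on a well-chosen auxiliary set of experts. We rule this out for log loss with $X=\{0,1\}$, where the aggregating algorithm with $\eta=1$ is Bayes' rule.

A *Bayesian mixture* is specified by a probability space $(\Lambda,\pi)$ of forecasters. Each $\lambda\in\Lambda$ maps the current advice $(E,A)$ to a distribution on $X$, measurably in $\lambda$. The player predicts with the posterior mean.

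The forecasters need not belong to $\Theta$, so the definition covers discretizations and derandomizations of the experts. Some restriction such as memorylessness is necessary, since otherwise the optimal strategy could be the only forecaster.

**Theorem 5.** There is a family of binary queries with finite capacity against which every Bayesian mixture has unbounded worst-case regret under log loss.

The proof, in Appendix A.6, turns a Bayesian mixture with constant regret into a short classical communication protocol. The family is built from problems that have short quantum protocols but no short classical ones.

## 4 Conclusions and Open Questions

For randomized experts, generalized mixability describes constant regret exactly. Constant regret is possible precisely when an admissible entropy exists, and one always exists in finite dimensions. Two questions about the capacity remain.

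### 4.1 Is the Cube the Hardest Family?

We have not determined the largest capacity per dimension. It lies in $[\log2,\,4\log2]$ in general and in $[\log2,\,0.694]$ for binary queries.

**Conjecture 1.** Every $d$-dimensional family has capacity at most $d\log2$.

This would mean that no $d$-dimensional family is harder than $2^d$ classical experts.

### 4.2 Is There a Geometric Formula for the Capacity?

Our upper bounds are tight in the worst case up to constants, but not for each family. The simplex in $\mathbb R^d$ has capacity $\log(d+1)$, although its barriers have parameter at least $d$. The Euclidean ball with all affine queries has bounded capacity by Theorem 2, although its covering integral grows linearly in $d$. We do not know a geometric quantity that matches the capacity of every body up to a universal constant.

## A Appendix

We use two elementary facts about functions on a compact interval.

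**(F1)** Suppose $f$ is continuous and $f-l$ has no interior local maximum for any affine $l$. Then $f$ is convex. Otherwise $f$ would exceed one of its chords, and the difference would have an interior maximum.

**(F2)** Suppose $f$ is convex, $g$ is continuous and twice continuously differentiable in the interior, and $f''\ge g''$ almost everywhere. Then $f-g$ is convex. Indeed, the singular part of the measure $f''$ is nonnegative, and the values of $f$ at the endpoints are at least its limits there.

### A.1 Proof of Lemmas

*Proof of Lemma 1.* Put $F(\mu)=\Phi(\mu)-\langle\mu,v\rangle+\Phi^*(v)\ge0$. Along a subsequence, $F(\mu_k)\to0$ and $E(\mu_k)\to q$.

Fix $\mu$, let $p=E(\mu)$, and apply (2) to the mixture $(1-\lambda)\mu_k+\lambda\mu$ with $0<\lambda<1$. Using $F\ge0$ and keeping one term of the mutual information gives
$$(1-\lambda)F(\mu_k)+\lambda F(\mu)\ge\lambda\,\mathrm{KL}\big(p\,\|\,(1-\lambda)E(\mu_k)+\lambda p\big).$$
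Let $k\to\infty$, divide by $\lambda$, and let $\lambda\to0$. This yields $F(\mu)\ge\mathrm{KL}(p\|q)$. By the Gibbs variational inequality,
$$\langle\mu,v\rangle+\langle p,z\rangle-\Phi(\mu)\le\Phi^*(v)+\langle p,z\rangle-\mathrm{KL}(p\|q)\le\Phi^*(v)+\log\sum_iq_ie^{z_i}.$$
Take the supremum over $\mu$. ∎

*Proof of Lemma 2.* Let $\Phi$ be admissible, and let $\mu_t$ be the law of $\theta$ given $Y_{\le t}$. Applying (2) conditionally on $Y_{<t}$ gives
$$\mathbb E\Phi(\mu_t)-\mathbb E\Phi(\mu_{t-1})\ge I(Y_t;i_t\mid Y_{<t}).$$
The left sides sum to at most $\operatorname{osc}\Phi$. ∎

We also need one direction of the curvature criterion of [6], without differentiability. Let $L(p)=\inf_a\langle p,\ell(a)\rangle$ be the Bayes risk, which is finite and concave on $\Delta_X$.

**Lemma 3.** If $c>0$ and $L+cH$ is convex on the relative interior of $\Delta_X$, then $c\ge1/\eta_\ell$.

*Proof.* Take $A\in\mathcal A^n$ and $q\in\Delta_n$, which we may assume has positive entries. Define
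$$m_x=-c\log\sum_iq_ie^{-\ell_x(A_i)/c},\qquad q^x_i=q_i\,e^{(m_x-\ell_x(A_i))/c}.$$
Then $q^x\in\Delta_n$ and $m_x=\langle q^x,\ell_x(A)\rangle+c\,\mathrm{KL}(q^x\|q)$.

Let $p$ be interior. Under the joint law $p_xq_i^x$, let $\bar q$ be the law of $i$ and $p^i$ the law of $x$ given $i$. Each $p^i$ is interior, and
$$\sum_xp_x\mathrm{KL}(q^x\|q)\ge I(x;i)=\sum_i\bar q_iH(p^i)-H(p).$$
Therefore
$$\langle p,m\rangle\ge\sum_i\bar q_i\,(L+cH)(p^i)-cH(p)\ge L(p).$$
Concavity of $L$ extends the inequality $\langle p,m\rangle\ge L(p)$ to all of $\Delta_X$.

The set $\mathcal S$ is closed and upward closed. It is convex by (1) and Jensen's inequality. The separation theorem now gives $m\in\mathcal S$, so $\ell$ is $(1/c)$-mixable. ∎

### A.2 Proof of Theorem 1

Write $\eta=\eta_\ell$.

**Sufficiency.** Suppose $\Phi_{\mathcal Q}^*(-\eta r)\le0$, and run the algorithm as stated. For all $t$ and $\theta$,
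$$v^t(\theta)\le\Phi_{\mathcal Q}^*(v^t)+\Phi_{\mathcal Q}(\delta_\theta)\le\Phi_{\mathcal Q}^*(v^0)\le0 .$$
The regret against $\theta$ is $r(\theta)+v^t(\theta)/\eta$, so $r$ is achieved.

**Necessity.** Suppose some function is achievable, and define
$$U(\mu)=\inf\{\langle\mu,r\rangle: r\text{ achievable}\}.$$
Achievable functions are nonnegative, as the case $T=0$ shows. Thus $U$ is nonnegative, bounded and concave.

We will prove that $-\eta U$ is admissible. It follows that the capacity is finite and that $-\eta U\le\Phi_{\mathcal Q}$. The latter says that $\Phi_{\mathcal Q}^*(-\eta r)\le0$ for every achievable $r$. For constant $r$ this condition reads $\eta r\ge C(\mathcal Q)$, so the theorem follows.

*Step 1: a one-round inequality.* Let $r$ be achievable, and let $\hat a$ be the first action of a strategy achieving it against the advice $(E,A)$. After outcome $x$, the continuation of that strategy achieves $r-\ell_x(\hat a)+\langle E(\cdot),\ell_x(A)\rangle$. So, for any $\mu_x\in\Delta_\Theta$,
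$$\langle\mu_x,r\rangle-\ell_x(\hat a)+\langle E(\mu_x),\ell_x(A)\rangle\ge U(\mu_x).$$

Let $p\in\Delta_X$, $\mu=\sum_xp_x\mu_x$ and $q=E(\mu)$. For labels with $q_i>0$, put $p^i_x=p_xE_i(\mu_x)/q_i$. Average the last display over $x\sim p$, use $\langle p,\ell(\hat a)\rangle\ge L(p)$, and optimize over $A$ and $r$. We obtain
$$U(\mu)-\sum_xp_xU(\mu_x)\ge L(p)-\sum_iq_iL(p^i). \tag{5}$$

*Step 2: restriction to a segment.* Fix a query $E$ and a segment $(\mu^s)_{0\le s\le1}$ in $\Delta_\Theta$. Put
$$W(s)=-U(\mu^s),\qquad q(s)=E(\mu^s),\qquad \xi=q(1)-q(0).$$
We must show that $\eta W-H\circ q$ is convex. This is clear if $\xi=0$.

Otherwise discard the labels that have probability zero on the whole segment. For $0<s<1$,
$$(H\circ q)''(s)=\mathcal I(s):=\sum_i\xi_i^2/q_i(s)>0.$$
The convex function $W$ has a second-order Taylor expansion at almost every $s$. Fix such an $s$ and any $c>W''(s)/\mathcal I(s)$. By (F2), it suffices to prove that $c\ge1/\eta$.

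*Step 3: comparison of curvatures.* Let $p$ be interior, and let $h\ne0$ satisfy $\sum_xh_x=0$. Write $q=q(s)$, $\kappa_i=\xi_i/q_i$ and $\sigma^2=\sum_xh_x^2/p_x$.

For small $\varepsilon>0$, apply (5) with $\mu_x=\mu^{s+\varepsilon h_x/p_x}$. Then $\mu=\mu^s$ and $p^i=p+\varepsilon\kappa_ih$, so
$$L(p)-\sum_iq_iL(p+\varepsilon\kappa_ih)\le\tfrac12\varepsilon^2\sigma^2W''(s)+o(\varepsilon^2).$$
Since $\sum_iq_i\kappa_i=0$ and $\sum_iq_i\kappa_i^2=\mathcal I(s)$, we also have
$$\sum_iq_iH(p+\varepsilon\kappa_ih)-H(p)=\tfrac12\varepsilon^2\sigma^2\mathcal I(s)+o(\varepsilon^2).$$

Thus $G=L+cH$ satisfies $\sum_iq_iG(p+\varepsilon\kappa_ih)>G(p)$ for all small $\varepsilon>0$. The inequality persists when an affine function is subtracted from $G$, so no such difference has a local maximum at $p$ in direction $h$. As $p$ and $h$ were arbitrary, (F1) shows that $G$ is convex on the relative interior of $\Delta_X$. Lemma 3 gives $c\ge1/\eta$. ∎

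### A.3 Proof of Theorem 2

A $\vartheta$-self-concordant barrier $b$ for $B$ has the following two properties [24, §§2.1, 2.3].

- **(B1)** If $z\in\operatorname{int}B$ and $\nabla^2b(z)[h,h]<1$, then $z+h\in B$.
- **(B2)** If $e\in\operatorname{int}B$, $u\in B$ and $0\le s<1$, then $b(e+s(u-e))\le b(e)+\vartheta\log\frac1{1-s}$.

Every convex body in $\mathbb R^d$ has such a barrier with $\vartheta=d$ [25]. So the last assertion of the theorem follows from the first and Theorem 1.

**The range.** By (B2) and the choice of $e$, we have $0\le b_t\le\vartheta\log(1+1/t)$. Since $\int_0^1\log(1+1/t)\,dt=2\log2$, it follows that $0\le\Phi\le4\vartheta\log2$. Dominated convergence shows that $\Phi$ is continuous.

**Admissibility.** Fix a query $E$ and discard the labels that vanish on all of $B$. Put $y=E(e)$, which has positive entries, and $p=E(u)$. Let $\xi$ be the derivative of $E$ in a direction $h$.

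Each $E_i$ is nonnegative on $B$, so (B1) implies $\nabla^2b(z)[h,h]\ge\xi_i^2/E_i(z)^2$. Taking $z=(u+te)/(1+t)$ gives
$$\nabla^2b_t(u)[h,h]\ge\max_i\frac{\xi_i^2}{(p_i+ty_i)^2}.$$

A maximum dominates every average. Averaging with the weights $y_i$ shows that
$$b_t(u)+\sum_iy_i\log(p_i+ty_i) \tag{6}$$
is convex in $u$. Averaging at $t=1$ with the weights $(p_i+y_i)/2$ shows that
$$2b_1(u)-\sum_i(p_i+y_i)\log(p_i+y_i) \tag{7}$$
is convex in $u$. Finally,
$$\int_0^1y_i\log(p_i+ty_i)\,dt=(p_i+y_i)\log(p_i+y_i)-p_i\log p_i-y_i .$$
So the integral of (6) over $t\in(0,1)$, plus (7), equals $\Phi-H\circ E-1$. This function is therefore convex. ∎

### A.4 Proof of Theorem 3

The value for the cube is Example 2(c) with all $\varepsilon_j=1$. For the upper bound, let $\mathcal T$ be the compact set of affine maps $g:B\to[-1,1]$, and let $n_g$ be the gradient of $g$.

**Step 1: the lifting principle.** For $0\le a<\pi/2$, put $\psi_a(x)=-2\log\cos(ax)$ on $[-1,1]$. Then $\psi_a''=2a^2e^{\psi_a}$. Define
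$$F_a(u)=\max_\nu\ \log\det\int e^{\psi_a(g(u))}\,n_gn_g^\top\,\nu(dg),$$
where $\nu$ ranges over finitely supported probability measures on $\mathcal T$.

The matrices in question form the convex hull of a compact set, so the maximum is attained. It is finite because the $n_g$ span $\mathbb R^d$. It is continuous in $(a,u)$, because $\psi_a(g(u))$ is continuous uniformly in $g$. The function $F_0$ is constant, and $0\le\psi_a\le\psi_a(1)$ gives
$$0\le F_a-F_0\le d\,\psi_a(1). \tag{8}$$

We claim that
$$F_a-\psi_a\circ g\ \text{ is convex for every }g\in\mathcal T. \tag{9}$$

Fix $u_0\in B$, an optimal measure $\nu$ at $u_0$, and its matrix $M$. Put $w_g=e^{\psi_a(g(u_0))/2}M^{-1/2}n_g$, so that $\int w_gw_g^\top\,d\nu=I$. Differentiating $\log\det$ from $\nu$ towards the point mass at $g$ shows that $|w_g|^2\le d$. Equivalently,
$$dM\succeq e^{\psi_a(g(u_0))}\,n_gn_g^\top\qquad\text{for all }g\in\mathcal T. \tag{10}$$
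Since $\int|w_g|^2\,d\nu=d$, we have $|w_g|^2=d$ on the support of $\nu$.

For $u\in B$ let $z_g=\psi_a(g(u))-\psi_a(g(u_0))$. Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\int e^{z_g}w_gw_g^\top\,d\nu$. Each $\langle w_g,e_k\rangle^2\,\nu(dg)$ is a probability measure, so Jensen's inequality gives
$$F_a(u)-F_a(u_0)\ \ge\ \sum_k\log\int e^{z_g}\langle w_g,e_k\rangle^2\,d\nu\ \ge\ \int z_g|w_g|^2\,d\nu\ =\ d\int z_g\,d\nu .$$
The last expression is smooth in $u$ and vanishes at $u_0$. Its Hessian there is
$$d\int\psi_a''(g(u_0))\,n_gn_g^\top\,d\nu=2a^2dM .$$
By (10), this dominates the Hessian of $\psi_a\circ g$ at $u_0$ for every $g\in\mathcal T$.

So $F_a-\psi_a\circ g$ is touched from below at each point by a smooth function whose Hessian at that point is positive semidefinite. Add $\delta|u|^2$, apply (F1) on segments, and let $\delta\downarrow0$. This proves (9).

**Step 2: mixing.** Let $\rho=1-8/\pi^2=0.18943\ldots$ and define
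$$\Phi=\int_{\pi\rho/2}^{\pi/2}\frac{\pi}{8a^2}\,(F_a-F_0)\,da,\qquad\psi=\int_{\pi\rho/2}^{\pi/2}\frac{\pi}{8a^2}\,\psi_a\,da .$$
The integrals converge because $\psi_a(1)$ has only a logarithmic singularity at $a=\pi/2$. By (8), $\Phi$ is continuous and $0\le\Phi\le d\,\psi(1)$. By (9), $\Phi-\psi\circ g$ is convex for every $g\in\mathcal T$.

Write $\lambda_s=\sum_{j\text{ odd}}j^{-s}$, summed over positive integers. The partial fraction expansion of the tangent reads
$$\frac{\pi}{4x}\tan\frac{\pi x}2=\sum_{j\text{ odd}}\frac1{j^2-x^2}=\sum_{k\ge0}\lambda_{2k+2}\,x^{2k}\qquad(|x|<1).$$
Hence
$$\psi''(x)=\frac\pi{4x}\Big(\tan\frac{\pi x}2-\tan\frac{\pi\rho x}2\Big)=\sum_{k\ge0}c_kx^{2k},\qquad c_k=(1-\rho^{2k+1})\lambda_{2k+2}.$$

We have $c_0=1$ because $\lambda_2=\pi^2/8$. For $k\ge1$ we have $\rho^{2k+1}\le5^{-2k-1}\le3^{-2k-2}$. Keeping only the powers of $3$ in the series gives $\lambda_{2k+2}\ge(1-3^{-2k-2})^{-1}$. So every $c_k\ge1$, and
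$$\psi''(x)\ge\frac1{1-x^2}. \tag{11}$$

To bound the range, use $\lambda_4=\pi^4/96$ and $\lambda_6=\pi^6/960$. These give $c_1-1<0.0078$ and $\lambda_6-1<0.0015$. For $k\ge2$ we have $c_k-1\le9^{2-k}(\lambda_6-1)$. Since $\psi(0)=\psi'(0)=0$,
$$\psi(1)=\sum_{k\ge0}\frac{c_k}{(2k+1)(2k+2)}\le\log2+\frac{0.0078}{12}+\frac98\cdot\frac{0.0015}{30}<0.694 .$$

**Step 3: admissibility.** A binary query has the form $E=\big(\frac{1+g}2,\frac{1-g}2\big)$ with $g\in\mathcal T$. As a function of $g$, the entropy $H\circ E$ has second derivative $1/(1-g^2)$. By (11), both $\Phi-\psi\circ g$ and $\psi\circ g-H\circ E$ are convex, and so is their sum.

Now let $B=-B$ and let $E$ be any query. Discard the labels that vanish on $B$. Write $E_i=y_i(1+g_i)$, where $y=E(0)$ and $g_i$ is linear. Nonnegativity and symmetry give $g_i\in\mathcal T$, and $\sum_iy_ig_i=0$.

Along any segment, (11) yields $(g_i')^2\le(1-g_i^2)\Phi''$ almost everywhere. Omitting from the first sum below the labels that vanish on the segment, we get
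$$(H\circ E)''=\sum_i\frac{y_i(g_i')^2}{1+g_i}\le\Phi''\sum_iy_i(1-g_i)=\Phi''$$
almost everywhere. By (F2), $\Phi$ is admissible. ∎

### A.5 Proof of Theorem 4

**The integral bound.** Assume the integral is finite. For $k\ge1$, let $\mathcal P_k$ be the common refinement of optimal partitions at the scales $2^{-1},\dots,2^{-k}$. Let $\mu^{(k)}$ be the distribution that $\mu$ induces on $\mathcal P_k$, and put
$$\Phi(\mu)=\sum_{k\ge1}2^{-k}H(\mu^{(k)}).$$
Since $N$ is nonincreasing,
$$\operatorname{osc}\Phi\le\sum_{k\ge1}2^{-k}\sum_{j\le k}\log N(2^{-j})=\sum_{j\ge1}2^{1-j}\log N(2^{-j})\le4\int_0^1\log N(\varepsilon)\,d\varepsilon .$$

Fix a query $E$. Let $m^k(\theta)$ be the coordinatewise infimum of $E$ over the cell of $\mathcal P_k$ containing $\theta$. These vectors increase with $k$, are bounded by $E(\theta)$, and have total mass at least $1-2^{-k}$.

Starting from $l^0=0$, we can therefore choose inductively vectors $l^k(\theta)$ such that:

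- $l^{k-1}\le l^k\le m^k$;
- $l^k$ has total mass exactly $1-2^{-k}$;
- $l^k(\theta)$ depends only on the $\mathcal P_k$-cell of $\theta$.

The limit of $l^k(\theta)$ has mass $1$ and is at most $E(\theta)$, so it equals $E(\theta)$. Thus $E=\sum_k2^{-k}G^k$, where $G^k=2^k(l^k-l^{k-1})$ is a probability vector depending only on the $\mathcal P_k$-cell.

The label can therefore be generated by drawing an independent level $k$ with probability $2^{-k}$ and looking only at that cell. In the notation of (2), data processing gives
$$I(J;i)\le\sum_k2^{-k}\,I(J;\ \mathcal P_k\text{-cell of }\theta).$$
The right side equals the left side of (2), so $\Phi$ is admissible.

**The case $\beta>m$.** The Hölder family has $\log N(\varepsilon)=O(\varepsilon^{-m/\beta})$ [26], so the integral is finite.

**The case $\beta\le m$.** Fix a smooth $\omega:\mathbb R^m\to[0,1]$ with compact support in $(0,1)^m$ and value $1$ at the centre. To a dyadic cube $D$ of side $2^{-k}$, attach the copy of $\omega$ rescaled to $D$ and multiplied by $\varepsilon_k=c2^{-k\beta}$. For a small constant $c>0$, every finite sum of these bumps over non-overlapping cubes is an expert. This holds because the scaling keeps the Hölder norm of each bump at most a constant times $c$, and any two points meet at most two of the supports.

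Fix $\delta\in(0,1/e)$ and a depth $K$. Visit the dyadic cubes of levels $0,\dots,K$ from coarse to fine. Call a cube *live* if none of its strict ancestors is marked, and mark each live cube independently with probability $\delta$. Let $f$ be the sum of the bumps on the marked cubes.

We apply Lemma 2, disclosing the marks in this order and querying the centre $z$ of the current cube $D$. Suppose $D$ is live and has level $k$. Its ancestors carry no bump, and $z$ is not interior to any finer dyadic cube. Hence $f(z)=\varepsilon_k$ if $D$ is marked, and $f(z)=0$ otherwise. Given the past, the mutual information between the mark and the label is at least
$$\delta\,\mathrm{KL}\big(\mathrm{Ber}(\varepsilon_k)\,\|\,\mathrm{Ber}(\delta\varepsilon_k)\big)\ge\delta\,\varepsilon_k\Big(\log\frac1\delta-1\Big).$$

The expected number of live cubes at level $k$ is $2^{km}(1-\delta)^k$. Letting $K\to\infty$ gives
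$$C(\mathcal Q)\ge c\,\delta\Big(\log\frac1\delta-1\Big)\sum_{k\ge0}2^{k(m-\beta)}(1-\delta)^k\ge c\Big(\log\frac1\delta-1\Big).$$
As $\delta\to0$ this tends to infinity. Theorem 1 completes the proof in both cases. ∎

### A.6 Proof of Theorem 5

We use the following result of [21], applied with size parameter $2^k$. For all sufficiently large $k$ there are finite sets $Y_k,Z_k$ and a partial Boolean function $F_k$ on $Y_k\times Z_k$ with two properties.

- There are states $\rho_y$ on $O(k)$ qubits and two-outcome measurements $M_z$ such that measuring $\rho_y$ with $M_z$ returns $F_k(y,z)$ with probability at least $2/3$, whenever that value is defined.
- Every classical one-way protocol for $F_k$ with shared randomness and error at most $1/3$ sends $\Omega(2^{k/2})$ bits from the holder of $y$ to the holder of $z$.

**The family.** Let $\Theta=\prod_kY_k$. With probability $k^{-3}$, the query indexed by $(k,z)$ returns the result of measuring $\rho_{\theta_k}$ with $M_z$. Otherwise it returns a fair coin.

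Let $\bar\rho_k(\mu)$ be the mean of $\rho_{\theta_k}$ under $\mu$. By Holevo's bound and data processing,
$$\Phi(\mu)=\sum_kk^{-3}\operatorname{tr}\big(\bar\rho_k(\mu)\log\bar\rho_k(\mu)\big)$$
satisfies (2). Its oscillation is at most $\sum_kk^{-3}O(k)<\infty$, so the capacity is finite.

**A posterior of bounded density.** Suppose a Bayesian mixture has regret at most $R<\infty$. Fix $k$ and put $\gamma=k^{-3}/6$. Let the action $A_i$ assign probability $\frac12+\gamma$ to outcome $i\in\{0,1\}$.

Fix $y\in Y_k$ and an expert with $\theta_k=y$. Whenever $F_k(y,z)$ is defined, this expert returns that label on query $(k,z)$ with probability at least $\frac12+\gamma$. Its loss on the outcome $x=F_k(y,z)$ is therefore at most
$$-H\big(\tfrac12+\gamma,\tfrac12-\gamma\big)\le\log2-2\gamma^2 .$$

Nature now plays as follows. As long as there is a $z$ for which the mixture gives $F_k(y,z)$ probability below $(1+\gamma^2)/2$, it presents that query and that outcome. The player loses more than $\log2-\gamma^2$ in each such round, so the regret grows by more than $\gamma^2$.

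The process stops after at most $R/\gamma^2$ rounds. The player's total loss is at most the expert's loss plus $R$, hence at most $2R/\gamma^2$.

This total loss is minus the logarithm of the marginal likelihood, and each forecaster's likelihood is at most $1$. So the final posterior $\pi_y$ satisfies
$$\frac{d\pi_y}{d\pi}\le D:=e^{2R/\gamma^2}.$$
By the stopping rule, its mean forecast gives $F_k(y,z)$ probability at least $(1+\gamma^2)/2$ for every $z$ where that value is defined.

**A protocol.** The two parties share $\lceil D\rceil$ independent samples from $\pi$. The holder of $y$ accepts each sample with probability $D^{-1}d\pi_y/d\pi$. She sends the index of the first accepted sample, or reports that there is none. This takes $O(1+R/\gamma^2)$ bits.

With probability at least $1/2$ some sample is accepted, and it then has law $\pi_y$. The holder of $z$ draws his answer from that sample's forecast for query $(k,z)$ and actions $A$. If none was accepted, he tosses a coin. He is correct with probability at least $\frac12+\gamma^2/4$.

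A majority vote over $O(\gamma^{-4})$ independent repetitions has error at most $1/3$ and uses
$$O\big((1+R)\gamma^{-6}\big)=O\big((1+R)k^{18}\big)$$
bits. For large $k$ this contradicts the lower bound $\Omega(2^{k/2})$. ∎
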